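\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal dividends with optional capital injection under regime-switching spectrally positive L\'evy models:\\ a sharp criterion for a single band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies De Finetti's dividend problem when shareholders may inject capital at a proportional cost or let the firm close. The cash flow switches between finitely many spectrally positive L\'evy processes with finite means, and does not jump at switching times. We find an explicit condition on the switching rates, discount rates and injection cost that is necessary and sufficient for a strategy with one band per regime to be optimal for every choice of the L\'evy processes. The condition always holds with two regimes. For an irreducible chain without injections, it holds exactly when the rate from $i$ to $j$ is the discount rate of $i$ times a number depending only on $j$. When it fails, several bands can be needed even if every regime is profitable. When it fails for the problem without injections, every compact set occurs, up to an affine change of scale, as the part of a dividend region lying in an interval. In particular, infinitely many bands can be needed.
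\end{abstract}

\section{Introduction}

De Finetti's problem asks how a firm should pay dividends when paying them brings ruin closer. If the surplus is a spectrally positive L\'evy process, a barrier strategy is optimal whatever the L\'evy measure; see \cite{BKY}. This distinguishes upward jumps from downward jumps, for which several bands may be needed; see \cite{Ger}, \cite{AM} and \cite{Loe}. When shareholders may also inject capital, they must choose between rescue and ruin. This choice was resolved for Brownian motion in \cite{LZ} and for the dual model with diffusion in \cite{ASW}.

Under regime switching, \cite{WYY} asked whether upward jumps still lead to barrier strategies, and proved that they do when rescue is compulsory. Related results with compulsory rescue cover spectrally negative regimes with bounded dividend rates \citep{NPY}, two-sided jumps \citep{MNPY}, and general modulating processes with discrete dividend dates \citep{Noba}. These works rely on concavity of the value function, which is lost once the firm may close. For Brownian regimes with ruin, \cite{JP} prove that barriers are optimal when all drifts are positive; see also \cite{SC}. For two Brownian regimes with a negative drift, \cite{JP} and \cite{FSZ} give conditions under which a barrier with a lower liquidation threshold is optimal. Recently, \cite{MPS} solved the one-regime spectrally positive problem with ruin and a concave payoff at an exponential time. Their value function need not be concave, so their result cannot simply be iterated over regime changes. To our knowledge, the question of \cite{WYY} has not been answered without compulsory rescue, even for two regimes.

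We answer it for any finite number of regimes, assuming that the surplus does not jump at switching times. Write $\lambda_{ij}$ for the switching rates and $\delta_i$ for the discount rates. Without injections, a single band is optimal in regime $i$ for all choices of the L\'evy processes if and only if
\[
\lambda_{kj}/\delta_k\le \lambda_{ij}/\delta_i\qquad\text{whenever }\lambda_{ik}>0\text{ and }j\notin\{i,k\}.
\]
In words, no successor of $i$ may have better access to a third regime than $i$ has. Theorem \ref{main} gives the exact condition for each injection cost, and expresses the value function through scale functions when the condition holds. Theorem \ref{univ} shows that if the displayed inequality fails and injections are forbidden or expensive enough, the dividend region of regime $i$ can be locally an arbitrary compact set. So for given rates and no injections, either one band always suffices or infinitely many can be needed. The extra bands are caused by regime switching alone. Several bands have also been observed in a regime-switching Brownian model under a ratcheting constraint by \cite{ADM}.

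Our method replaces concavity by a comparison principle. Since the surplus cannot jump downward, the marginal values of cash in all regimes at one level bound those at every higher level. We prove this for compound Poisson regimes and pass to the limit. For the converse results we construct the marginal values first and then recover the L\'evy measures.

Section \ref{sec2} formulates the problem and states the main results. Section \ref{sec3} treats the auxiliary compound Poisson problem. Section \ref{sec4} proves optimality for general L\'evy regimes. Section \ref{sec5} proves the converse results.

\section{Problem Formulation and Main Results}\label{sec2}
\subsection{Problem formulation}

Let $Y$ be a Markov chain on a finite set $\cE$ with switching rates $\lambda_{ij}\ge0$, $j\ne i$, and let $\delta_i>0$ be the discount rates. Put
\[
\lambda_{ii}=0,\qquad \lambda_i=\sum_j\lambda_{ij},\qquad q_i=\delta_i+\lambda_i,\qquad \Lambda_t=\int_0^t\delta_{Y_s}\dd s .
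\]
While $Y$ is in state $i$, the process $X$ evolves as a L\'evy process $X^i$ that has no negative jumps, is not a subordinator, and has finite mean $m_i$ per unit time. The $X^i$ and $Y$ are independent, and $X$ does not jump when $Y$ does. Here we differ from \cite{WYY}, who allow downward jumps at switching times. With such jumps and with ruin, two identical regimes already give the perturbed Cram\'er--Lundberg model, where barriers can fail \citep{Loe}.

Let $\phi\in(1,\infty]$ be the cost per unit of injected capital. A strategy consists of a stopping time $\tau$ at which the firm closes, and non-decreasing, right-continuous, adapted processes $D$ (dividends) and $R$ (injections) with $D_{0-}=R_{0-}=0$. It is admissible if $U_t:=X_t-D_t+R_t\ge0$ for $t\le\tau$ and $\E_{x,i}\int_{[0,\tau]}e^{-\Lambda_t}\dd R_t<\infty$. The value function is
\begin{equation}
V(x,i)=\sup_{D,R,\tau}\E_{x,i}\int_{[0,\tau]}e^{-\Lambda_t}(\dd D_t-\phi\,\dd R_t),\qquad x\ge0,\ i\in\cE .
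\end{equation}
If $\phi=\infty$, we require $R\equiv0$ and read $[0,\phi-1]$ as $[0,\infty)$. This is De Finetti's original problem.

A \emph{single-band rule} is one of the following.
\begin{itemize}
\item The \emph{bail-out rule} at $b>0$, available if $\phi<\infty$, reflects $U$ at $b$ by dividends and at $0$ by injections. For this rule we put $d=0$.
\item The \emph{liquidation rule} $(d,b)$, $0\le d\le b$, reflects $U$ at $b$ and injects nothing. As soon as $U\le d$, it pays out the whole surplus and closes the firm.
\end{itemize}
The liquidation rule with $d=0$ is the usual barrier strategy, and $d=b$ means immediate liquidation. A \emph{regime-modulated single-band strategy} uses one such rule in each regime.

Put $\omega_i(x)=\sum_j\lambda_{ij}V(x,j)$. We say that \emph{regime $i$ has a single band} if some single-band rule, applied to $X^i$ started at $x$, satisfies
\begin{equation}\label{dpp}
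V(x,i)=\E^i_x\Big[\int_{[0,\tau]}e^{-q_it}(\dd D_t-\phi\,\dd R_t)+\int_0^\tau e^{-q_it}\omega_i(U_t)\dd t\Big]\quad\text{for all }x\ge0 .
\end{equation}
This says that nothing is lost by following the rule until the next switch.

For $p\in\mathbb R^{\cE}$ let $g_i(p)=\sum_j\lambda_{ij}p_j-\delta_i$. Our criterion is the following.
\begin{itemize}
\item[$(\mathrm C_i)$] For every $k\ne i$ and every $p\in[0,\phi-1]^{\cE}$ with $p_i=p_k=0$ and $g_i(p)\le0$,
\[
q_k\,g_i(p)+\lambda_{ik}\,g_k(p)\le0 .
\]
\end{itemize}
Checking it takes one linear program for each $k$. The scale functions $Z_i$ and $\overline Z_i$ below are recalled in Section \ref{prelim}.

\begin{thm}\label{main}
Fix the switching rates, the discount rates and $\phi\in(1,\infty]$.
\begin{itemize}
\item[(i)] If $(\mathrm C_i)$ holds, then regime $i$ has a single band for every choice of $(X^j)_{j\in\cE}$. Moreover, either $V(x,i)\equiv x$, or the rule can be taken with $d<b$ and, for $x\in[d,b]$,
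\begin{equation}\label{formula}
V(x,i)=\frac{m_i}{q_i}-\overline Z_i(b-x)+\frac1{q_i}\Big[\omega_i(x)+\int_x^b\omega_i'(y)Z_i(y-x)\dd y\Big].
\end{equation}
If $V(0,i)>0$, it is a bail-out rule and $V'(0,i)=\phi$. Otherwise it is a liquidation rule, with $V(d,i)=d$, and with $V'(d,i)=1$ if $d>0$. If $m_i>0$, then $d=0<b$.
\item[(ii)] If $(\mathrm C_i)$ fails, there are compound Poisson processes with negative drift $(X^j)_{j\in\cE}$, all with $m_j>0$, for which regime $i$ does not have a single band.
\item[(iii)] Every choice of $(X^j)_{j\in\cE}$ admits a regime-modulated single-band strategy that is optimal from all initial states if and only if $(\mathrm C_i)$ holds for all $i$.
\end{itemize}
\end{thm}

Formula \eqref{formula} has the same form as the expressions obtained for concave payoffs in \cite{WYY} and \cite{MPS}. Here $\omega_i$ need not be concave. For $\phi=\infty$ the criterion reduces to
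\begin{itemize}
\item[$(\mathrm T_i)$] $\lambda_{kj}/\delta_k\le\lambda_{ij}/\delta_i$ whenever $\lambda_{ik}>0$ and $j\notin\{i,k\}$.
\end{itemize}

\begin{cor}
Condition $(\mathrm T_i)$ implies $(\mathrm C_i)$ for every $\phi$, and is equivalent to it for $\phi=\infty$. In particular:
\begin{itemize}
\item[(a)] With two regimes, a regime-modulated single-band strategy is always optimal.
\item[(b)] If $Y$ is irreducible and $\phi=\infty$, such a strategy is optimal for every choice of $(X^j)_{j\in\cE}$ if and only if there are $\mu_j>0$ with $\lambda_{ij}=\delta_i\mu_j$ for all $i\ne j$.
\end{itemize}
\end{cor}

\begin{proof}
Under $(\mathrm T_i)$, if $\lambda_{ik}>0$ and $p_i=p_k=0$, then $g_k(p)/\delta_k\le g_i(p)/\delta_i$. This gives $(\mathrm C_i)$. If $(\mathrm T_i)$ fails at $(k,j)$, let $p$ vanish off $j$, with $p_j=\delta_i/\lambda_{ij}$ if $\lambda_{ij}>0$ and $p_j$ large otherwise. This $p$ violates $(\mathrm C_i)$ for $\phi=\infty$.

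With two regimes, $(\mathrm T_i)$ is vacuous. In (b), the conditions $(\mathrm T_i)$ force $\lambda_{ij}>0$ whenever $\lambda_{ik}\lambda_{kj}>0$ and $i\ne j$. By irreducibility all switching rates are positive. Exchanging $i$ and $k$ then shows that $\lambda_{ij}/\delta_i$ does not depend on $i\neq j$. The converse is clear.
\end{proof}

As an example, consider the birth--death chain $1\leftrightarrow2\leftrightarrow3$. Regime 2 always has a single band. Regime 1 has a single band for all choices of the L\'evy processes exactly when
\[
\phi\le1+\frac{\delta_1q_2+\delta_2\lambda_{12}}{\lambda_{12}\lambda_{23}} .
\]
If the four switching rates are $0.5$ and the discount rates are $0.05$, this reads $\phi\le1.31$.

To state the second theorem, let $\cA_i$ be the generator of $X^i$ and put
\[
\cL v(x,i)=(\cA_i-q_i)v(x,i)+\sum_j\lambda_{ij}v(x,j).
\]
Paying is strictly suboptimal where $V'>1$, and waiting is strictly suboptimal where $\cL V<0$.

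\begin{thm}\label{univ}
Suppose that $(\mathrm T_i)$ fails. There are $L>0$ and $\phi_0<\infty$ with the following property. For every closed set $K\subset[0,1]$ containing $0$ and $1$, there are compound Poisson processes with negative drift $(X^j)_{j\in\cE}$ such that, for every $\phi\in[\phi_0,\infty]$,
\[
\{x\in[0,L]:V'(x,i)=1\}=LK,\qquad \{x\in[0,L]:\cL V(x,i)<0\}=L\operatorname{int}K .
\]
\end{thm}

For instance, take $K=\{0\}\cup\bigcup_{n\ge1}[\frac1{2n},\frac1{2n-1}]$. Intervals on which the firm must pay then alternate infinitely often with intervals on which it must wait. No strategy with finitely many bands is optimal from all initial states.

\subsection{Some preliminaries}\label{prelim}

If $X^i$ has Gaussian coefficient $\sigma_i$ and L\'evy measure $\nu_i$, then
\[
\cA_if(x)=\tfrac12\sigma_i^2f''(x)+m_if'(x)+\int\big(f(x+z)-f(x)-zf'(x)\big)\nu_i(\dd z).
\]
Let $\psi_i(\theta)=\log\E e^{-\theta (X_1^i-X_0^i)}$. The scale function $W_i$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi_i(\theta)-q_i)$ for all $\theta>0$ with $\psi_i(\theta)>q_i$; see Chapter 8 of \cite{Kyp}. The measure $W_i(\dd y)$ has mass $W_i(0)$ at zero and no other atom. Put $Z_i(x)=1+q_i\int_0^xW_i(y)\dd y$ and $\overline Z_i(x)=\int_0^xZ_i(y)\dd y$.

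Suppose that the functions $v(\cdot,i)\in C^2$ have bounded first and second derivatives, and that the differences $v(\cdot,i)-v(\cdot,j)$ are bounded. For $T=\tau\wedge t$, It\^o's formula gives
\begin{equation}\label{ito}
v(x,i)=\E_{x,i}\Big[e^{-\Lambda_T}v(U_T,Y_T)-\int_0^Te^{-\Lambda_s}\cL v(U_s,Y_s)\dd s+\int_{[0,T]}e^{-\Lambda_s}\dd C^v_s\Big].
\end{equation}
Here $C^v$ has continuous part $\int v'(U,Y)\,\dd(D^c-R^c)$ and jumps $v(U_s+\Delta D_s-\Delta R_s,Y_s)-v(U_s,Y_s)$. The local martingale terms are martingales because $\int(z\wedge z^2)\nu_i(\dd z)<\infty$. The same formula holds for $X^i$ alone, with $q_is$ in place of $\Lambda_s$ and $\cA_i-q_i$ in place of $\cL$. For compound Poisson processes with drift, one bounded continuous derivative is enough.

\section{Auxiliary Problem with Compound Poisson Regimes}\label{sec3}

In this section each $X^i$ is the sum of a drift $-c_i<0$ and a compound Poisson process. Thus $\nu_i$ is finite and $m_i=\int z\,\nu_i(\dd z)-c_i$. We look for the value function in the form $v(x,i)=x+w_i(x)$. Put
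\[
f_i(x)=m_i-\delta_ix+\sum_j\lambda_{ij}w_j(x),\qquad
H_i(x)=\int\big(w_i(x+z)-w_i(x)\big)\nu_i(\dd z)-q_iw_i(x)+f_i(x).
\]
Then $\cL v(\cdot,i)=H_i-c_iw_i'$, and the HJB equation becomes
\begin{equation}\label{hjb}
c_iw_i'=H_i^+\ \text{ on }[0,\infty),\qquad \min\{w_i(0),\ \phi-1-w_i'(0)\}=0 .
\end{equation}

\begin{lem}\label{exist}
System \eqref{hjb} has a unique bounded $C^1$ solution. It satisfies $0\le w_i\le\bar w$, and $w_i$ is constant on $[B,\infty)$, where
\[
\bar w=\max_j m_j^+/\delta_j,\qquad B=\max_j(|m_j|+\lambda_j\bar w)/\delta_j .
\]
\end{lem}

\begin{proof}
Let $\gamma_i=q_i+\nu_i((0,\infty))$. Given bounded continuous functions $\tilde w_j$, put
\[
\Gamma_i(x)=\int\tilde w_i(x+z)\nu_i(\dd z)+\sum_j\lambda_{ij}\tilde w_j(x)+m_i-\delta_ix,
\]
and solve the scalar equation
\[
c_iw_i'=(\Gamma_i-\gamma_iw_i)^+,\qquad w_i(0)=\big(\Gamma_i(0)-c_i(\phi-1)\big)^+/\gamma_i .
\]
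Then $0\le w_i\le\sup\Gamma_i^+/\gamma_i$. By scalar comparison, changing $\Gamma_i$ by at most $\gamma_i\epsilon$ changes $w_i$ by at most $\epsilon$. So $\tilde w\mapsto w$ is a contraction in the supremum norm, with constant $\max_i(1-\delta_i/\gamma_i)$. Its fixed points are exactly the bounded solutions of \eqref{hjb}.

Suppose $w_i\not\equiv0$. By the boundary condition, $w_i$ is not constant. Since $H_i(x)\to-\infty$, the point $b=\sup\{x:H_i(x)>0\}$ lies in $(0,\infty)$, and
\[
0=H_i(b)=m_i-\delta_ib-q_iw_i(\infty)+\sum_j\lambda_{ij}w_j(b).
\]
Choosing $i$ to maximize $w_i(\infty)$ gives the bound $\bar w$. The same identity then gives $b\le B$ for every such $i$.
\end{proof}

Put $h_i=H_i/c_i$ and $u_i=h_i^+=w_i'$. Differentiating $H_i$ gives the closed system
\begin{equation}\label{sys}
c_ih_i'(x)=\int\big(u_i(x+z)-u_i(x)\big)\nu_i(\dd z)-q_iu_i(x)+g_i(u(x)),\qquad u=h^+ .
\end{equation}
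A \emph{supersolution} is a $C^1$ function with bounded positive part that satisfies \eqref{sys} with $\ge$ in place of $=$. Inequalities between vectors are componentwise. The next proof is the usual $L^1$ argument based on Kato's inequality.

\begin{lem}[Comparison Lemma]\label{comp}
On $[a,\infty)$, let $h$ be a solution of \eqref{sys} such that $h^+$ has compact support, and let $\tilde h$ be a supersolution. If $h(a)\le\tilde h(a)$, then $h\le\tilde h$ on $[a,\infty)$.
\end{lem}

\begin{proof}
Let $S_l=(h_l-\tilde h_l)^+$ and $P_l=(h_l^+-\tilde h_l^+)^+$. Almost everywhere,
\begin{equation}\label{kato}
c_lS_l'(x)\le\int\big(P_l(x+z)-P_l(x)\big)\nu_l(\dd z)-q_lP_l(x)+\sum_j\lambda_{lj}P_j(x).
\end{equation}
On $\{S_l>0\}$ this follows by subtraction. On $\{S_l=0\}$ the left side vanishes almost everywhere and the right side is non-negative.

Let $I_l=\int_a^\infty P_l(x)\dd x<\infty$. Integrate \eqref{kato} from $a$ to a point beyond the support of $h^+$. The jump term has a non-positive integral, so $q_lI_l\le\sum_j\lambda_{lj}I_j$. Choosing $l$ to maximize $I_l$ shows that all $I_l$ vanish. Then \eqref{kato} gives $S_l'\le0$, so $S_l=0$.
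\end{proof}

A constant vector $p\ge0$ is a supersolution exactly when $g_l(p)\le q_lp_l$ for all $l$. For $\phi<\infty$, taking every $p_l=\phi-1$ gives
\begin{equation}\label{grad}
0\le w_i'\le\phi-1 .
\end{equation}
We can now show that under $(\mathrm C_i)$ the top of any band is the last barrier.

\begin{prop}\label{oneband}
If $(\mathrm C_i)$ holds, then $\{x>0:h_i(x)>0\}$ is empty or an interval.
\end{prop}

\begin{proof}
Let $(d,b)$ be a component of this bounded open set. Then $h_i(b)=0$ and $h_i'(b)\le0$. The jump term in \eqref{sys} is non-negative at $b$, so $g_i(u(b))\le0$.

Let $\bar p=\max_lu_l(b)\le\phi-1$. Among all vectors $p$ with
\[
u_l(b)\le p_l\le\bar p\ \text{ for all }l,\qquad p_i=0,\qquad g_i(p)\le0,
\]
choose one that maximizes $\sum_lp_l$. The set is compact and contains $u(b)$, so this is possible.

Suppose $g_k(p)>q_kp_k$ for some $k\ne i$. Let $\hat p$ be $p$ with its $k$th coordinate raised to $g_k(p)/q_k$, which is at most $\bar p$. Let $p^0$ be $p$ with its $k$th coordinate set to zero. Then $g_i(p^0)\le0$ and $g_k(p^0)=g_k(p)$. By $(\mathrm C_i)$,
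\[
g_i(\hat p)=g_i(p^0)+\lambda_{ik}g_k(p^0)/q_k\le0,
\]
which contradicts maximality. Hence $p$ is a constant supersolution. Lemma \ref{comp} gives $h_i\le p_i=0$ on $[b,\infty)$. So no component lies above another.
\end{proof}

To pass to general L\'evy processes we need estimates that survive a limit. Put
\begin{equation}\label{defs}
\rho_i=H_i^-=-\cL v(\cdot,i),\qquad \pi_i(x)=\min\{y\ge0:w_i(y)=w_i(x)\},\qquad G_i=f_i+\rho_i-q_iw_i(B).
\end{equation}

\begin{lem}\label{est}
We have $0\le\rho_i(x)\le q_i\bar w+|m_i|+\delta_ix$, the function $\rho_i(x)-\delta_ix$ is non-increasing, and
\begin{equation}\label{slack}
\rho_i(x)\le\delta_i\big(x-\pi_i(x)\big)\quad\text{whenever }w_i(x)>0 .
\end{equation}
Moreover, $G_i$ vanishes on every half-line on which $w_i$ is constant, and
\begin{equation}\label{rep}
w_i(x)=w_i(B)-\int_x^\infty G_i(y)W_i(y-x)\dd y,\qquad w_i'(x)=\int_{[0,\infty)}G_i(x+y)W_i(\dd y).
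\end{equation}
\end{lem}

\begin{proof}
The first bound holds because the $w_j$ are non-negative and non-decreasing. Where $H_i<0$, \eqref{sys} gives $H_i'\ge-\delta_i$. This proves the monotonicity.

Suppose $w_i(x)>0$ and $H_i(x)<0$. If $H_i<0$ on all of $[0,x]$, the boundary condition would give $w_i(x)=w_i(0)=0$. So $H_i$ has a last zero $a<x$. Then $a\ge\pi_i(x)$ and $\rho_i(x)\le\delta_i(x-a)$, which proves \eqref{slack}.

Next, $G_i=(q_i-\cA_i)w_i-q_iw_i(B)$, which proves the claim about half-lines. Extend $w_i$ to a function on $\mathbb R$ with a continuous, compactly supported derivative, and extend $G_i$ by this formula. The function $\xi(t)=w_i(B)-w_i(B-t)$ vanishes for $t\le0$ and satisfies
\[
c_i\xi'(t)+\int\big(\xi(t-z)-\xi(t)\big)\nu_i(\dd z)-q_i\xi(t)=G_i(B-t).
\]
The Laplace transform of the left side is $\psi_i-q_i$ times that of $\xi$. So $\xi$ is the convolution of $W_i$ and $G_i(B-\cdot)$. This is the first identity in \eqref{rep}. The second follows by Fubini's theorem.
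\end{proof}

\section{Optimality of the Regime-modulated Single-band Strategy}\label{sec4}

We return to general $X^i$. Let $\nu_i^n$ be the restriction of $\nu_i$ to $(1/n,\infty)$, plus an atom of mass $\sigma_i^2n^2+n^{3/2}$ at $1/n$. Put $c_i^n=\int z\,\nu_i^n(\dd z)-m_i$, which is positive for large $n$. This defines a model as in Section \ref{sec3} with the same means, and hence the same $\bar w$ and $B$. We mark its objects with a superscript $n$. If the original model is already of that type, we use the constant sequence instead.

Taylor's formula gives
\begin{equation}\label{gen}
\|\cA_i^nf-\cA_if\|_\infty\le o(1)\big(\|f''\|_\infty+\|f'''\|_\infty\big)
\end{equation}
and $\psi_i^n\to\psi_i$. By the continuity theorem for Laplace transforms, $W_i^n(\dd y)\to W_i(\dd y)$ vaguely on $[0,\infty)$, and $W_i^n(y)\to W_i(y)$ for $y>0$.

By Lemma \ref{est}, the $G_i^n$ are uniformly bounded and vanish beyond $B$. So \eqref{rep} shows that the $w_i^n$ are uniformly Lipschitz. By the theorems of Arzel\`a--Ascoli and Helly, along a subsequence $w_i^n\to w_i$ uniformly and $\rho_i^n\to\rho_i$ pointwise. Define $v$, $f_i$, $\pi_i$ and $G_i$ from these limits as before.

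For $\alpha>0$, fix a smooth probability density $\varphi_\alpha$ supported in $(0,\alpha)$. For any function $F$ write $F^\alpha(x)=\int F(x+y)\varphi_\alpha(y)\dd y$.

\begin{lem}\label{limit}
Each $w_i$ is $C^1$ and constant on $[B,\infty)$. It satisfies \eqref{grad}, \eqref{slack} and the boundary condition in \eqref{hjb}. The identities \eqref{rep} hold, the second one almost everywhere. The function $\rho_i(x)-\delta_ix$ is non-increasing, and $\cL v^\alpha(\cdot,i)=-\rho_i^\alpha\le0$ on $[0,\infty)$.
\end{lem}

\begin{proof}
The Lipschitz bounds, the monotonicity statements and the first identity in \eqref{rep} pass to the limit directly. The second identity follows almost everywhere. Any limit point $y$ of $\pi_i^n(x)$ satisfies $w_i(y)=w_i(x)$, so $y\ge\pi_i(x)$. This gives \eqref{slack}. The equation for $v^\alpha$ holds for each $n$ and passes to the limit by \eqref{gen}.

The function $G_i$ is bounded and has countably many discontinuities. Hence $x\mapsto\int_{(0,\infty)}G_i(x+y)W_i(\dd y)$ is continuous. By \eqref{rep}, $w_i'-W_i(0)\rho_i$ agrees almost everywhere with a continuous function $F$. If $x>0$ and $\rho_i(x)>0$, then $w_i(x)=0$ or $\pi_i(x)<x$. In both cases $w_i$ is constant just to the left of $x$. So $w_i'\rho_i=0$ almost everywhere. Both factors are non-negative, so $w_i'=F^+$ and $w_i\in C^1$.

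It remains to show that $w_i'(0)=\phi-1$ if $w_i(0)>0$. In this case, for large $n$,
\[
0\le\rho_i^n(y)\le\delta_iy,\qquad \phi-1=\int G_i^n(y)W_i^n(\dd y).
\]
We have $G_i^n(y_n)\to G_i(y)$ whenever $y_n\to y$ and $y$ is zero or a continuity point of $\rho_i$. The remaining points form a null set for $W_i(\dd y)$. Hence $\phi-1=\int G_i(y)W_i(\dd y)$. Letting $x\downarrow0$ in \eqref{rep} shows that this integral is $w_i'(0)$.
\end{proof}

\begin{prop}[Verification]\label{verif}
For all $x\ge0$ and $i\in\cE$, $V(x,i)=x+w_i(x)$. In particular $V(\cdot,i)\in C^1$, whether or not $(\mathrm C_i)$ holds.
\end{prop}

\begin{proof}
We have $v^\alpha\ge0$, $\cL v^\alpha\le0$ and $1\le(v^\alpha)'\le\phi$. Hence $\dd C^{v^\alpha}\ge\dd D-\phi\,\dd R$, and \eqref{ito} gives $v^\alpha\ge V$. Letting $\alpha\downarrow0$ gives $v\ge V$.

For the reverse inequality, fix $\epsilon>0$ and act as follows in each regime $l$.
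\begin{itemize}
\item If $w_l(U)=0$, pay everything and close.
\item Otherwise, if $U-\pi_l(U)\ge\epsilon$, pay down to $\pi_l(U)$.
\item If $w_l(0)>0$, reflect $U$ at zero by injections.
\end{itemize}
The set $\{x:x-\pi_l(x)\ge\epsilon\}$ is closed because $\pi_l$ is lower semicontinuous. There are finitely many possible targets, and none lies in this set. So payments do not accumulate, and $0\le U\le B+\epsilon$.

If $w_l(0)>0$, then $w_l'(0)>0$, so all targets in regime $l$ are positive. For such $l$, choose a smooth function with slope one at zero that is constant from the lowest target on. In the other regimes choose the zero function. Applying \eqref{ito} to these functions shows that $\E\int e^{-\Lambda}\dd R<\infty$. So the strategy is admissible. Since $V\le v$, also $\E\int e^{-\Lambda}\dd D<\infty$.

Before closure, \eqref{slack} and the monotonicity of $\pi_l$ give $\rho_{Y_s}^\alpha(U_s)\le\delta_{Y_s}(\epsilon+\alpha)$. So the $\dd s$ term in \eqref{ito}, applied to $v^\alpha$, is at most $\epsilon+\alpha$. Dividends are paid only across levels where $v'=1$, and injections occur only where $v'=\phi$. At closure, $v=0$. Letting $\alpha\downarrow0$ and then $t\to\infty$ shows that the strategy earns at least $v(x,i)-\epsilon$.
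\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
If $w_i\equiv0$, immediate liquidation satisfies \eqref{dpp}. Otherwise, for large $n$, Proposition \ref{oneband} gives $\{x>0:h_i^n(x)>0\}=(d_n,b_n)$. Pass to a subsequence along which $d_n\to d$ and $b_n\to b$. Then $w_i$ is constant on $[0,d]$ and on $[b,\infty)$. By the boundary condition it is not constant on $[0,\infty)$, so $d<b$. Also $\rho_i=0$ on $(d,b)$, and therefore $\rho_i(x)\le\delta_i(x-b)$ for $x\ge b$. It follows that $\rho_i^\alpha\le\delta_i\alpha$ on $[d,b]$.

If $w_i(0)>0$, then $d=0$ and $v'(0,i)=\phi$, and we use the bail-out rule at $b$. Its expected discounted injections are bounded in $x$, by the test function used in the preceding proof. If $w_i(0)=0$, then $w_i=0$ on $[0,d]$, and we use the liquidation rule $(d,b)$.

Apply the one-regime form of \eqref{ito} to $v^\alpha(\cdot,i)$, noting that
\[
(\cA_i-q_i)v^\alpha(\cdot,i)=-\rho_i^\alpha-\omega_i^\alpha .
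\]
Under either rule, $U$ stays in $[d,b]$ before closure. Dividends are paid only where $v'=1$, injections occur only where $v'=\phi$, and $v=0$ at closure. Letting $\alpha\downarrow0$ and $t\to\infty$ gives \eqref{dpp}. The stated conditions at $d$ follow from $w_i\in C^1$.

Since $G_i^n=0$ on $[b_n,\infty)$ and $\rho_i^n(b_n)=0$, we get $G_i=0$ on $(b,\infty)$ and $f_i(b)=q_iw_i(b)$. Thus $V(b,i)=(m_i+\omega_i(b))/q_i$, and $G_i=f_i-f_i(b)$ on $(d,b)$. Using \eqref{rep} and $f_i'=\omega_i'-q_i$, we obtain
\[
V'(x,i)=1-\int_x^bf_i'(y)W_i(y-x)\dd y=Z_i(b-x)-\int_x^b\omega_i'(y)W_i(y-x)\dd y,\qquad x\in[d,b].
\]
Integration gives \eqref{formula}.

Finally, let $m_i>0$. If $w_i\equiv0$, then $\cL v^\alpha(0,i)=f_i^\alpha(0)>0$ for small $\alpha$, which is impossible. If $d_n>0$, then $w_i^n(0)=0$ and so $H_i^n(0)\ge m_i>0$, which is also impossible. Hence $d=0<b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii), given (ii)]
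Suppose all $(\mathrm C_i)$ hold, and use the rule from part (i) in each regime. Iterate \eqref{dpp} over the switching times $\zeta_n$. The surplus just before each switch is bounded, and
\[
\E e^{-\Lambda_{\zeta_n}}\le\big(\max_i\lambda_i/q_i\big)^n .
\]
So the total expected discounted injection is finite and the remainder term tends to zero. The strategy is therefore admissible and optimal.

Conversely, suppose a regime-modulated single-band strategy is optimal from all initial states. The Markov property at $\zeta_1$ gives \eqref{dpp} for every $i$. By (ii), this cannot hold in every model if some $(\mathrm C_i)$ fails.
\end{proof}

\section{Necessity of the Criterion and Arbitrary Dividend Regions}\label{sec5}

We now solve \eqref{sys} forward from chosen initial values and build a model around the solution. We allow the finite measures $\nu_l$ to have an atom at $\infty$, with the convention $u_l(\infty)=0$. This does not affect the proof of Lemma \ref{comp}. Write $\bar\nu_l(z)=\nu_l((z,\infty])$.

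\begin{lem}\label{design}
For every initial vector $h(0)$, system \eqref{sys} has a unique solution on $[0,\infty)$ for which $u$ has compact support. It satisfies
\begin{equation}\label{lin}
h_l(x)\le\max_jh_j(0)-x\min_j(\delta_j/c_j).
\end{equation}
Suppose that $u=0$ on $[B_0,\infty)$, that each $\nu_l$ is carried by $(0,B_0]\cup\{\infty\}$ and charges $\infty$, and that
\begin{equation}\label{real}
\int_0^{B_0}(1+u_l(z))\bar\nu_l(z)\dd z\le c_l(1+h_l(0)),\qquad l\in\cE .
\end{equation}
Then the atoms at $\infty$ can be moved to finite points so that, for every $\phi\ge1+\max_lh_l(0)$, the resulting model satisfies
\[
V'(\cdot,l)=1+h_l^+,\qquad \cL V(\cdot,l)=-c_lh_l^-,\qquad m_l=c_lh_l(0)-\int_0^{B_0}u_l(z)\bar\nu_l(z)\dd z .
\]
\end{lem}

\begin{proof}
Replace $u_l(x+z)$ in \eqref{sys} by the previous iterate, starting from zero. Each step is a Lipschitz system of ordinary differential equations in which every right side is non-decreasing in the other components. Such systems obey the comparison principle. So the iterates increase and stay below the right side of \eqref{lin}, which is a supersolution. Their limit is a solution, and Lemma \ref{comp} gives uniqueness.

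Moving an atom from $\infty$ to any point of $[B_0,\infty)$ leaves \eqref{sys} unchanged. By \eqref{real}, the point can be chosen so that
\[
\int_0^\infty(1+u_l(z))\bar\nu_l(z)\dd z=c_l(1+h_l(0)).
\]
Since $m_l=\int_0^\infty\bar\nu_l(z)\dd z-c_l$, this gives the formula for $m_l$. For $w_l(x)=\int_0^xu_l(y)\dd y$, it also gives $H_l(0)=c_lh_l(0)$. By \eqref{sys}, $H_l'=c_lh_l'$. So $w$ is the solution of \eqref{hjb}, and Proposition \ref{verif} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $k$ and $p$ violate $(\mathrm C_i)$. After multiplying $p$ by a number slightly below one, we have $\max_lp_l<\phi-1$ and
\[
g_i(p)<0<g_i(p)+\lambda_{ik}g_k(p)/q_k .
\]
In particular $g_k(p)>0$. Take $c_k=1$ and $c_l=1/\epsilon$ for $l\ne k$. Let each $\nu_l$ be an atom of mass $\epsilon^4$ at $\infty$, and let $h_l(0)=p_l+\epsilon^2$. By \eqref{lin} we may take $B_0=O(1/\epsilon)$. For small $\epsilon$, Lemma \ref{design} yields a model with $m_l\ge\epsilon^2-O(\epsilon^3)>0$ for all $l$.

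As $\epsilon\downarrow0$, locally uniformly, $h_l\to p_l$ for $l\ne k$ and $h_k(x)\to g_k(p)(1-e^{-q_kx})/q_k$. Since $H_i(0)=\epsilon$,
\[
H_i(x)\longrightarrow\int_0^x\Big[g_i(p)+\frac{\lambda_{ik}g_k(p)}{q_k}(1-e^{-q_ky})\Big]\dd y .
\]
The limit is negative for small $x>0$ and positive for large $x$. So for small $\epsilon$ there are $0<x_1<x_2$ with $H_i(0)>0$, $H_i(x_1)<0$ and $H_i(x_2)>0$.

Suppose a single-band rule satisfied \eqref{dpp}. Then $V(\cdot,i)$ would have slope one on $(0,d)$ and on $(b,\infty)$, which forces $d=0$ and $b>x_2$. Started from $x_1$, the surplus would spend a positive time where $\cL V(\cdot,i)<0$. By the one-regime form of \eqref{ito}, the right side of \eqref{dpp} would be smaller than $V(x_1,i)$. This is a contradiction.
\end{proof}

We turn to Theorem \ref{univ}. The plan is to construct a solution on $[0,\infty)$ that can be continued to the left with $h_i\equiv0$, and then to perturb this flat piece. Fix distinct $i,k,j$ with
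\[
\lambda_{ik}>0,\qquad \lambda_{kj}/\delta_k>\lambda_{ij}/\delta_i .
\]
Consider \eqref{sys} for these three regimes, with the other components of $u$ set to zero. Lemma \ref{comp} and the first part of Lemma \ref{design} hold for this subsystem, with the same proofs.

Give each of $\nu_i,\nu_k,\nu_j$ an atom of mass $\eta$ at $\infty$, and give $\nu_i$ one further atom, of mass $\beta$ at $s$. Start from
\[
h_i(0)=0,\qquad h_k(0)=-\tfrac12,\qquad h_j(0)=p,
\]
where $p>0$ is now a number. Put $\kappa_l=q_l+\eta$, let $y$ solve $c_jy'=\kappa_jy+\delta_j$ with $y(0)=p$, and define
\[
\Psi_0(t)=\delta_i-\lambda_{ij}y(t)-\beta h_i(s-t).
\]

\begin{lem}\label{base}
The positive parameters $c_i,c_k,c_j,\eta,\beta,s,p$ can be chosen so that:
\begin{itemize}
\item[(a)] $h_i$ is positive and $C^2$ near $s$, and $\Psi_0(0)=\Psi_0'(0)=0<\Psi_0''(0)$;
\item[(b)] there is $b$ with $h_i(b)=0$, $h_i'(b)<0$ and $h_i<0$ on $(b,\infty)$;
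\item[(c)] \eqref{real} holds strictly for $l=i,k,j$, with some $B_0\ge b$ beyond which $u$ vanishes.
\end{itemize}
\end{lem}

\begin{proof}
By uniqueness and the Arzel\`a--Ascoli theorem, $h$ and $h'$ depend continuously on $(p,\beta,s)$, locally uniformly in $x$. For (b) it is enough to find a point $a$ with
\begin{equation}\label{down}
h_i(a)\ge0,\qquad h_l'(a)<0\quad\text{for }l=i,k,j .
\end{equation}
Indeed, then $h(a+t)\le h(a)$ for small $t>0$. Lemma \ref{comp}, applied to $h(\cdot+t)$ and $h$, shows that $h$ is non-increasing on $[a,\infty)$. Differentiating \eqref{sys} gives $c_ih_i''\le-(\kappa_i+\beta)h_i'$ almost everywhere there. So $h_i'<0$ on $[a,\infty)$, and (b) follows from \eqref{lin}.

\medskip
\emph{Case 1: $\lambda_{ij}>0$.} Take $c_i=c_k=1$, $c_j=1/\epsilon$ and $\eta=\epsilon^2$. Put
\[
p_0=\frac{\delta_i}{\lambda_{ij}},\qquad r=\lambda_{kj}p_0-\delta_k>0,\qquad z=\begin{pmatrix}h_i\\h_k\end{pmatrix},\qquad M=\begin{pmatrix}-q_i&\lambda_{ik}\\\lambda_{ki}&-q_k\end{pmatrix}.
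\]
The matrix $e^{Mx}$ is non-negative and decays exponentially. As $(\epsilon,\beta,p)\to(0,0,p_0)$, we have $h_j\to p_0$ and $z\to z^0$ in $C^1$ on compact sets. Here $z^0(x)=(0,rx-\frac12)^\top$ for $x\le x_*:=1/(2r)$, and
\[
(z^0)'(x)=e^{M(x-x_*)}(0,r)^\top,\qquad x>x_* .
\]
Both entries of this derivative are positive and tend to zero. So we can fix $s>x_*$ at which the first entry of $(z^0)''$ is negative.

Close to the limit, all three components of $h$ are positive near $s$ and $2s$. Differentiating \eqref{sys} shows that $h_i$ is $C^2$ near $s$ and converges there in $C^2$. Hence there is $\vartheta>0$ such that, for small $\epsilon$ and all $(p,\beta)\in[p_0-\vartheta,p_0]\times[0,\vartheta]$, the numbers $h_i(s)$, $h_i'(s)$ and $-h_i''(s)$ lie between fixed positive constants. Define
\[
\tilde\beta=\frac{\epsilon\lambda_{ij}(\kappa_jp+\delta_j)}{h_i'(s)},\qquad \tilde p=p_0-\frac{\tilde\beta h_i(s)}{\lambda_{ij}} .
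\]
For small $\epsilon$, the continuous map $(p,\beta)\mapsto(\tilde p,\tilde\beta)$ sends the rectangle into itself. By Brouwer's theorem it has a fixed point. There $\Psi_0(0)=\Psi_0'(0)=0$, $\beta$ is of exact order $\epsilon$, and $p=p_0+O(\epsilon)$. Since $y''(0)=O(\epsilon^2)$, we get $\Psi_0''(0)>0$ for small $\epsilon$. This proves (a). With $B_0=O(1/\epsilon)$ from \eqref{lin}, the left side of \eqref{real} is $O(\epsilon)$ and the right side is at least $\frac12$. This proves (c).

We now prove \eqref{down}. First, $h_j>\max(h_i,h_k)$ everywhere. Indeed, at a first contact point with $h_l=h_j$ we would have $h_l'\le-\delta_l+\beta p$ and $h_j'=O(\epsilon)$, which contradicts $h_l'\ge h_j'$. Consequently $h_j'\le-\epsilon\delta_j$ everywhere.

Let $a$ be the first zero of $\min(h_i,h_k)$ after $s$. On $[s,a]$,
\begin{equation}\label{slow}
z'=Mz+h_j\begin{pmatrix}\lambda_{ij}\\\lambda_{kj}\end{pmatrix}-\begin{pmatrix}\delta_i\\\delta_k\end{pmatrix}+\mathbf e,\qquad
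\mathbf e(x)=\begin{pmatrix}\beta(u_i(x+s)-u_i(x))\\0\end{pmatrix}-\eta z(x).
\end{equation}
Here $\mathbf e$, $\mathbf e'$ and $h_j'$ are $O(\epsilon)$. Comparing with the equation for $z^0$ gives $|z(x)-z^0(x)|\le o(1)+C\epsilon x$ on $[s,a]$. Since $z^0(x)\ge z^0(s)>0$ there, $a\ge c/\epsilon$ for some $c>0$.

Differentiating \eqref{slow} and using the decay of $e^{Mx}$ gives $z'=O(\epsilon)$ on $[a/2,a]$. By \eqref{sys}, $|z''|\le C|z'|+O(\epsilon)$ almost everywhere on $[0,\infty)$. So Gronwall's inequality extends the bound $z'=O(\epsilon)$ to $[a,a+s]$. Therefore $\mathbf e'=O(\epsilon^2)$ on $[a/2,a]$. Variation of constants on this interval now yields
\[
z'(a)\le O(\epsilon^2)-\epsilon\delta_j\int_0^{a/2}e^{Mt}\begin{pmatrix}\lambda_{ij}\\\lambda_{kj}\end{pmatrix}\dd t<0
\]
for small $\epsilon$. This proves \eqref{down}.

\medskip
\emph{Case 2: $\lambda_{ij}=0$.} Take $c_j=c_k=1$ and $c_i\ge1$. Let $h^0$ solve the three-dimensional linear system
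\[
c_l(h_l^0)'=\sum_{l'\in\{i,k,j\}}\lambda_{ll'}h^0_{l'}-q_lh_l^0,\qquad (h_i^0,h_k^0,h_j^0)(0)=(0,0,1).
\]
Its components are positive on $(0,\infty)$ and tend to zero. Their derivatives are all negative for large $x$. If the matrix is irreducible, this follows from the Perron--Frobenius theorem. Otherwise its diagonal blocks have size at most two, so its eigenvalues are real and each derivative eventually has a fixed strict sign. Thus $h^0$ satisfies \eqref{down} at some point $a$.

Let $h_i^0$ attain its maximum $A$ at $s_0>0$. Then $(h_i^0)''(s_0)<0$. Otherwise the first three derivatives would vanish at $s_0$. Since $(h_i^0)'$ solves a linear equation of order three, it would then vanish identically.

Put $\mu=\min(\delta_j,\delta_k)$. Comparison in the equations for $j$ and $k$ gives $h_j^0(x),h_k^0(x)\le A+e^{-\mu x}$. Since $q_iA=\lambda_{ik}h_k^0(s_0)$, it follows that $\delta_iA\le\lambda_{ik}e^{-\mu s_0}$. On the other hand, $h_j^0(x)\ge e^{-q_jx}$ gives $A\ge h_i^0(1)\ge c/c_i$, with $c>0$ independent of $c_i$. So $s_0=O(\log c_i)$ as $c_i\to\infty$. Fix $c_i$ with $\delta_is_0<c_i$.

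Let $I\subset(0,\infty)$ be a compact interval centred at $s_0$ on which $(h_i^0)''<0$. Take $\eta=p^{-3}$ and $(\beta,s)\in[0,p^{-1/2}]\times I$. As $p\to\infty$, uniformly in $(\beta,s)$, we have $h/p\to h^0$ in $C^1$ on compact sets. As in Case 1, $h_i/p\to h_i^0$ in $C^2$ near $I$. For large $p$, therefore, $h_i$ has a unique critical point $\tilde s\in I$. The continuous map
\[
(\beta,s)\mapsto\big(\delta_i/h_i(\tilde s),\ \tilde s\big)
\]
sends the rectangle into itself. At a fixed point, (a) holds. Property \eqref{down} is inherited from $h^0$.

Finally, we may take $B_0=O(p)$, and $s\to s_0$ as $p\to\infty$. The left side of \eqref{real} tends to zero for $l=j,k$. For $l=i$ it tends to $\delta_iA^{-1}\int_0^{s_0}h_i^0(x)\dd x\le\delta_is_0<c_i$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Take the solution from Lemma \ref{base}. Note that $b>s$ and $c_ih_i'(0)=-\Psi_0(0)=0$. We extend the solution to $[-L,\infty)$, where $L<s$ is small and will not depend on $K$.

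Choose smooth functions $\chi_\pm\ge0$ on $\mathbb R$ with
\[
\{\chi_+>0\}=L([0,1]\setminus K)-L,\qquad \{\chi_->0\}=L\operatorname{int}K-L .
\]
These are disjoint open subsets of $(-L,0)$. For small $\theta>0$ set
\[
h_i=\theta(\chi_+-\chi_-)\quad\text{on }[-L,0].
\]
Then $h_i$ is $C^1$ on $[-L,\infty)$, and $u_i=\theta\chi_+$ on $[-L,0]$.

The equations for $h_j$ and $h_k$ are ordinary differential equations, and we solve them backward from zero. If $L$ is small and then $\theta$ is small, we have $h_k<0<h_j\le p+1$ on $[-L,0]$. The equation for $h_j$ is linear there, so
\[
h_j(-t)=y(t)+\theta y_1(t),
\]
where $y_1$ is smooth and vanishes to all orders at zero.

It remains to satisfy the equation for $h_i$. Remove part of the atom of $\nu_i$ at $\infty$ and spread it over $[b,b+L]$ with a density $n(\cdot-b)$, keeping the total mass fixed. Since $u_i=0$ on $[b,\infty)$, this does not change the equation at any $x\ge0$. Put $N(t)=h_i(b-t)$, which is positive on $(0,L]$ for small $L$. At $x=-t\in[-L,0]$, the equation reads
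\begin{equation}\label{volt}
\int_0^tN(t-r)n(r)\dd r=\Psi_0(t)+\theta\Psi_1(t),
\end{equation}
where
\[
\Psi_1(t)=c_i(\chi_+-\chi_-)'(-t)+(\kappa_i+\beta)\chi_+(-t)-\lambda_{ij}y_1(t)
\]
is smooth and vanishes to all orders at zero.

By Lemma \ref{base}(b), $N(0)=0<N'(0)$, and $N'$ is Lipschitz by \eqref{sys}. By Lemma \ref{base}(a), the right side of \eqref{volt} is $C^2$ and vanishes at zero together with its derivative. So \eqref{volt} is equivalent to the Volterra equation of the second kind
\[
N'(0)n(t)+\int_0^tN''(t-r)n(r)\dd r=\Psi_0''(t)+\theta\Psi_1''(t).
\]
Its kernel is bounded, so it has a unique continuous solution $n=n_0+\theta n_1$. The function $n_0$ does not depend on $K$ or $L$, and $n_0(0)=\Psi_0''(0)/N'(0)>0$. Choose $L$ so small that $n_0>0$ on $[0,L]$ and $\int_0^Ln_0(r)\dd r<\eta$. For small $\theta$, the same holds for $n$. So the new $\nu_i$ is a positive measure that still charges $\infty$.

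Now $x\mapsto h(x-L)$ solves \eqref{sys} on $[0,\infty)$, and its positive part vanishes beyond $B_0+L$. The modification of $\nu_i$ has only decreased $\bar\nu_i$. By Lemma \ref{base}(c) and continuity, \eqref{real} holds for $i,k,j$, with $B_0+L$ in place of $B_0$, if $L$ is small and then $\theta$ is small.

For each remaining regime $l$, take the initial value $-\frac12$ and let $\nu_l$ be a unit atom at $\infty$. For large $c_l$, the solution of $c_lh_l'=g_l(u)$ stays negative and \eqref{real} holds. These regimes then have $u_l=0$ and do not affect the other three.

Lemma \ref{design} applies for all $\phi\ge\phi_0:=p+2$. It yields a compound Poisson model in which, for $x\in[0,L]$,
\[
V'(x,i)=1+\theta\chi_+(x-L),\qquad \cL V(x,i)=-c_i\theta\chi_-(x-L).
\]
By the choice of $\chi_\pm$, this proves the theorem.
\end{proof}

\end{document}
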